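# Nested Newton Method for Wasserstein Barycenters of Images: Below the $n^{3/2}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unregularized Wasserstein barycenter of $K$ images with $n$ pixels under the squared Euclidean cost. For fixed barycentric weights, we give a deterministic algorithm that computes a barycenter and sparse transport plans to accuracy $\varepsilon$ in $n^{1.44}\,\mathrm{polylog}(1/\varepsilon)$ arithmetic operations, for arbitrary pixel intensities. A sparsification of the dual constraints reduces the problem to logarithmically many linear programs with separators of size about $\sqrt n$. The best known bound for such programs is $\tilde O(n^{3/2})$, which has been identified as a natural barrier for interior point methods. We pass it with a nested Newton method that factors the whole system only about $n^{1/4}$ times and makes all other corrections locally. The resulting exponent is arbitrarily close to $\omega/2+1/4$, where $\omega$ is the matrix multiplication exponent. The same bound holds for planar linear programs of bounded degree.

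## 1 Introduction

A Wasserstein barycenter [1] averages probability measures by moving mass, and images are its standard test case. Let $G=\{0,\dots,N-1\}^2$ be a grid of $n=N^2$ pixels. Given probability vectors $\mu_1,\dots,\mu_K$ on $G$ and weights $w_k>0$ summing to one, the fixed-support problem is

$$
\mathrm{OPT}=\min_{v,\;X_k\ge0}\ \sum_{k=1}^K w_k\sum_{x,y\in G}|x-y|^2X_k(x,y)
\quad\text{s.t.}\quad X_k\mathbf 1=v,\quad X_k^\top\mathbf 1=\mu_k. \tag{1}
$$

This linear program has $Kn^2$ variables, and for $K\ge3$ it is not a minimum-cost flow problem [18]. General solvers need $\tilde O(n^{5/2})$ operations for fixed $K$ [17]. First-order methods have bounds polynomial in $1/\varepsilon$ [11]. Exact free-support algorithms are polynomial in fixed dimension, with larger exponents [3, 24].

Most practical solvers therefore add entropy [6, 9, 23], at the price of a bias. To reach high accuracy with a small regularization parameter $\eta$, Pan et al. [21] apply Newton's method to the semi-dual and sparsify its Hessian by thresholding. Their method performs particularly well on images. However, their iteration bound contains a factor $\exp(\Delta/\eta)$, and they leave both the sparsity and the cost of the Newton systems uncontrolled. This raises the question of how fast a sparse Newton method can provably solve (1) itself.

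Sparsity alone does not settle the question. An interior point method takes about $\sqrt n$ steps, and on a planar instance each step involves a dense $\sqrt n\times\sqrt n$ Schur complement. Dong, Goranci, Li, Sachdeva and Ye [10] attain the resulting bound $\tilde O(n^{3/2})$ for linear programs with $\sqrt n$-separators. They describe it as a natural barrier whose improvement requires new ideas.

In this paper we go below that bound. We attach an inscribed ellipsoid to the blocks of a nested dissection and reward its volume in the barrier function. Once the blocks are centered, the ellipsoids allow the variables between them to take very long Newton steps. A constraint that obstructs a long step can thus be dealt with inside a smaller block, where steps are cheaper.

Inscribed ellipsoids underlie the barrier of Lee and Sidford [16], and Zhen and den Hertog [25] inscribe ellipsoids in projections of polytopes through affine liftings. Solving subproblems before each outer Newton step is known as nonlinear elimination [15]. Our linear algebra is nested dissection [19] with selected inversion [12]. What is new is the hierarchy of ellipsoids and the amortized bound it yields. On the transport side, Schmitzer [22] certifies dense problems by sparse ones, and Wärnsäter, Ringh and Karlsson [24] keep dual feasibility by a damped step toward the solution of a relaxation. Our outer loop follows the latter principle.

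**Contributions.**

- **Nested Newton method.** For every $\delta>0$, linear programs with $\sqrt n$-separators, in the sense of Section 2.2, can be solved in $n^{\omega/2+1/4+\delta}$ operations up to polylogarithmic factors (Theorem 5.3). This includes planar programs of bounded degree (Corollary 5.4).
- **Sparsification.** Near any regular feasible point, the dual of (1) is approximated within a constant factor by such a program of size $\tilde O(n)$ (Theorem 4.2).
- **Barycenters.** Problem (1) can be solved within the same bound (Theorem 5.5). All proofs are in Appendix B.

**Notation.** We write $w_{\min}=\min_kw_k$ and $|\cdot|$ for the Euclidean norm. We take $N$ to be a power of two; otherwise we pad the images with zeros and clip the output, which increases no cost. For a power of two $D$, a *$D$-square* is a block of the standard partition of $\mathbb Z^2$ into $D\times D$ blocks. The constant $\omega>2$ is such that $D\times D$ matrices can be multiplied in $O(D^\omega)$ operations. One may take $\omega=2.3714$ [2], so that $\omega/2+1/4<1.436$. We count exact real operations, including $\exp$ and $\log$.

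## 2 Background

We recall the dual of (1) in Section 2.1 and define the linear programs that our solver accepts in Section 2.2.

### 2.1 Dual Formulation of the Barycenter Problem

The dual of (1) maximizes $\sum_kw_k\langle\mu_k,\beta_k\rangle$ over $\alpha_k,\beta_k\in\mathbb R^G$ subject to

$$
s_k(x,y):=|x-y|^2-\alpha_k(x)-\beta_k(y)\ge0,\qquad \sum_kw_k\alpha_k(x)\ge0 . \tag{2}
$$

We call these the *pair* constraints and the *coupling* constraints. Their multipliers are $w_kX_k(x,y)$ and $v(x)$.

### 2.2 Linear Programs with a Layout

Consider the program

$$
\min_z\ f^\top z\quad\text{s.t.}\quad s_e(z):=b_e-a_e^\top z\ge0\quad(e\in\mathcal E). \tag{3}
$$

Place each constraint at a pixel of $G$, and identify a square $Q$ with the constraints placed in it. A variable occurring in $Q$ belongs to the *boundary* $\partial Q$ if it also occurs outside $Q$, and to $\operatorname{int}Q$ otherwise. The placement is a *$\kappa$-layout* if:

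- the constraints at each pixel have at most $\kappa$ nonzero coefficients in total;
- every $D$-square has $|\partial Q|\le\kappa D$.

We say that (3) has *precision $L$* if all data and all feasible points have entries at most $e^L$ in absolute value, and we are given a point $z^0$ with all slacks at least $e^{-L}$. We always take $L$ larger than $\log(\kappa N)$ and than a large absolute constant. At each pixel we add the redundant constraint $z_i\le2e^L$ for every variable $z_i$ occurring there. This changes no boundary.

Given numbers $c_e>0$, the *energy* in $Q$ of a vector or matrix $X$, with rows indexed by variables, is

$$\|X\|_Q^2=\sum_{e\in Q}c_e|X^\top a_e|^2.$$

We call $X$ *harmonic in $Q$* if it is orthogonal, for this energy, to everything supported on $\operatorname{int}Q$. It is then harmonic in every subsquare. Let $E_Q$ map values on $\partial Q$ to their harmonic extension. The Schur complement $S_Q$ is defined by $\|E_Qu\|_Q^2=u^\top S_Qu$. The added constraints make $E_Q$ unique and $S_Q$ positive definite.

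## 3 The Nested Newton Method

Section 3.1 defines the potential and its search direction, and Section 3.2 gives the algorithm.

### 3.1 Potential and Newton Direction

Fix an integer $H\ge1$ and let $b=\lceil(\log_2N)/H\rceil$. Our tree of *nodes* consists of the root $G$, the squares of side $1,2^b,2^{2b},\ldots<N$, and the individual constraints as leaves. A $D$-square has weight $W_Q=D$, and a leaf has weight $1$. We write $P\subseteq Q$ if $P$ is $Q$ or a descendant of $Q$.

A *state* consists of a strictly feasible $z$ and a family $Y$. Each square node $Q$ carries a positive semidefinite matrix $Y_Q$, indexed by the variables of $Q$, whose block $\Sigma_Q$ on $\partial Q$ is positive definite. Each leaf carries a number $Y_e=\Sigma_e>0$. For parameters $\rho_0>0$ and $p\ge4$, define the radii $\rho_e$ and the potential by

$$
\rho_e^2=\rho_0^2+Y_e+\sum_{\text{square nodes }Q\ni e}a_e^\top Y_Qa_e,
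$$

$$
\Psi(z,Y)=f^\top z+\frac1p\sum_e\frac{\rho_e^p}{s_e^{p-2}}-\frac12\sum_{\text{nodes }P}W_P\log\det\Sigma_P. \tag{4}
$$

Each $Y_Q$ describes an ellipsoid centered at $z$. The middle term keeps these ellipsoids roughly inside the polytope, and the last term rewards the volume of their projections onto the boundaries. Put

$$
c_e=(\rho_e/s_e)^{p-2},\qquad m_e=c_e\rho_e^2,\qquad\theta=1-2/p .
$$

Then $\nabla_z\Psi=f+\theta\sum_e(m_e/s_e)a_e$. All energies use these $c_e$.

The search direction at a square node $Q$ has two parts. The vector $d$ is supported on $\operatorname{int}Q$ and solves the approximate Newton system

$$
\sum_ec_ea_ea_e^\top d=-\nabla_z\Psi\quad\text{on }\operatorname{int}Q. \tag{5}
$$

The *target* $\hat Y$ is defined as follows.

- For square nodes $P\subseteq Q$, set $\hat Y_P=W_PE_PS_P^{-1}E_P^\top$. For leaves $e\in Q$, set $\hat Y_e=1/c_e$.
- For strict ancestors $P$ of $Q$, set $\hat Y_P=R_QY_PR_Q^\top$. Here $R_Q$ replaces the values on $\operatorname{int}Q$ by the harmonic extension of those on $\partial Q$.
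- Leave all other $Y_P$ unchanged.

At a leaf $e$ we take $d=0$ and change only $Y_e$, to $1/c_e$. With $\hat\rho_e$ and $\hat\Sigma_P$ computed from $\hat Y$, the *decrement* $\lambda_Q$ is given by

$$
\lambda_Q^2=\|d\|_Q^2+\Gamma_Q,\qquad
\Gamma_Q=\frac12\sum_{e\in Q}c_e(\rho_e^2-\hat\rho_e^2)+\frac12\sum_{P\subseteq Q}W_P\log\frac{\det\hat\Sigma_P}{\det\Sigma_P}.
$$

Let $\zeta=c_0/p^2$, where $c_0>0$ is a small absolute constant. A node is *centered* if $\lambda_Q^2\le\zeta$. We measure the effect of the direction on a constraint by

$$u_e=\hat\rho_e/\rho_e-1,\qquad \sigma_e=a_e^\top d/\rho_e.$$

**Proposition 3.1.** *Suppose that all children of $Q$ are centered, and let $W$ be their weight. Then $\sum_{e\in Q}m_e(u_e^2+\sigma_e^2)\le2\lambda_Q^2$, and every $e\in Q$ satisfies*

$$
m_e\ge\tfrac12,\qquad |u_e|+|\sigma_e|=O\big(\sqrt\zeta+\lambda_Q/\sqrt W\big).
$$

For the logarithmic barrier, a Newton step of decrement $\lambda$ can change a slack by a relative amount $\lambda$. The extra factor $1/\sqrt W$ is the source of our speedup.

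### 3.2 The Proposed Algorithm

Algorithm 1 centers a node by alternating between its children and a damped step of its own.

> **Algorithm 1: Center$(Q)$**
>
> 1. If $Q$ is a leaf $e$, move $Y_e$ toward the minimizer of $\Psi$, located by bisection, until $e$ is centered. Return.
> 2. Otherwise, let $W$ be the weight of the children and repeat the following *pass*:
>    - Call Center$(C)$ for every child $C$.
>    - Compute $d$, $\hat Y$ and $\lambda_Q$. If $Q$ is centered, return.
>    - With $h=\dfrac{c_0}{p(1+\lambda_Q^2/W)}$, set $z\leftarrow z+hd$ and $Y\leftarrow Y+h(\hat Y-Y)$.

The matrices $Y_Q$ are too large to store. We keep only $z$, the numbers $\rho_e^2$, the blocks $\Sigma_P$, and the matrices $\Lambda_Q$, where $\Lambda_Q$ is the sum over strict ancestors $P$ of the block of $Y_P$ on $\partial Q$.

**Proposition 3.2.** *At a $D$-square $Q$, computing $d$ and $\lambda_Q$ and updating the stored data take $\kappa^{O(1)}D^\omega$ operations. A call to Center$(Q)$ changes neither $\Lambda_Q$ nor the decrement of any node disjoint from $Q$.*

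The complete solver follows three homotopies. Choose large absolute constants $C_1\ll C_2\ll C_3\ll C_4$ and set

$$\rho_0=e^{-C_2L},\qquad p=C_3L,\qquad I=\lceil C_4L^2\sqrt N\rceil.$$

> **Algorithm 2: Nested Newton method**
>
> In each stage, call Center$(G)$ for $t=0,1/I,\dots,1$.
>
> 1. Start from $z^0$ and the root target $Y$ for $c\equiv1$, with radii $\rho_e^{\rm init}$. Use objective $0$, keep $z$ frozen ($d=0$), and replace $s_e$ by $(\rho_e^{\rm init})^{1-t}s_e(z^0)^t$.
> 2. Release $z$. Use the objective $e^{-C_1Lt}f_0$, where $f_0=-\theta\sum_e(m_e/s_e)a_e$ is evaluated at the end of Stage 1.
> 3. Use the objective $e^{C_1L(2t-1)}f$.

## 4 The Sparse Barycenter Method

Section 4.1 replaces the $Kn^2$ pair constraints by a program with a layout, and Section 4.2 gives the outer loop.

### 4.1 Sparsification Strategy

Extend functions on $G$ to $\mathbb Z^2$ by repeated reflection in the lines $x_i=-\frac12$ and $x_i=N-\frac12$. Write $\partial_i^2\alpha(x)=\alpha(x+\mathbf e_i)+\alpha(x-\mathbf e_i)-2\alpha(x)$. Let $\mathcal P$ be the polytope defined by (2) and

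$$
\partial_i^2\alpha_k(x)\ge-1-2/w_k,\qquad|\alpha_k(x)|\le3N^2,\qquad|\beta_k(y)|\le3N^2. \tag{6}
$$

**Proposition 4.1.** *Some optimal solution of the dual (2) satisfies every constraint in (6) with slack at least $1$.*

Fix $\chi=(\alpha,\beta)\in\mathcal P$ and put $A=52/w_{\min}$. We treat each $k$ separately and drop it from the notation. Let $x(y)\in G$ minimize $s(\cdot,y)$.

For $\ell=2,4,\dots,N$ and an $\ell$-square $U\subseteq G$ with lower left pixel $x_U$, call $(U,y)$ *active* if $s(x_U,y)\le A\ell^2$. Label each active pair by four items:

- the scale $\ell$;
- the least power of two $R\ge\max(\ell,|x_U-x(y)|)$;
- the $R$-square containing $x(y)$;
- the $\ell'$-square containing $y$, where $\ell'=\max(1,\ell^2/R)$.

A *group* $g$ consists of the active pairs with a given label. Let $\mathcal U_g$ and $\mathcal Y_g$ be the squares and points appearing in it. The pairing of side lengths $R$ and $\ell^2/R$ is the one used in butterfly algorithms [8].

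The relaxation $\mathcal R(\chi)$ has variables $(\alpha',\beta')$, together with one variable $\gamma_U$ per square and one variable $\xi_g$ per group. It keeps the coupling constraints, the constraints (6), and those pair constraints whose slack at $\chi$ is at most $8$. It replaces all others by

$$
\begin{aligned}
\alpha'(x)-\alpha(x)&\le\gamma_U&&(x\in U),\\
\gamma_U&\le\xi_g&&(U\in\mathcal U_g),\\
\xi_g+\beta'(y)-\beta(y)&\le10A\ell^2&&(y\in\mathcal Y_g),\\
|\gamma_U|,\ |\xi_g|&\le9N^2.
\end{aligned}\tag{7}
$$

**Theorem 4.2.** *For every $\chi\in\mathcal P$, the following hold.*

1. *Every point of $\mathcal P$ extends to a point of $\mathcal R(\chi)$ with slack at least $1$ in (7).*
2. *If $\chi'$ extends to a point of $\mathcal R(\chi)$, then $\chi+(\chi'-\chi)/(5A)\in\mathcal P$.*
3. *The program $\mathcal R(\chi)$ has a $\kappa$-layout with $\kappa=(w_{\min}^{-1}\log n)^{O(1)}$. Both can be constructed in $\kappa^{O(1)}n$ operations.*

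### 4.2 The Proposed Algorithm

The point $\chi^0=(\alpha\equiv1,\beta\equiv-2)$ has slack at least $1$ in every constraint of $\mathcal P$. By Theorem 4.2, it supplies an interior starting point for every relaxation.

> **Algorithm 3: Nested Newton method for Wasserstein barycenters**
>
> 1. Set $\chi\leftarrow\chi^0$ and $\varepsilon'=\varepsilon(w_{\min}/N)^{C}$, for a large constant $C$.
> 2. Repeat $\lceil CA\log(N/\varepsilon')\rceil$ times:
>    - Maximize the dual objective over $\mathcal R(\chi)$ to accuracy $\varepsilon'$ by Algorithm 2, obtaining $\chi'$.
>    - Set $\chi\leftarrow\chi+(\chi'-\chi)/(5A)$.
> 3. Read $v$ and $X_k$ from the multipliers of the last solve, and round them to feasibility.

## 5 Theoretical Analysis

We first analyze a single pass. In both lemmas, the children of $Q$ are centered and have weight $W$, and

$$
\tfrac12\le\rho_e/s_e\le2\qquad(e\in Q). \tag{8}
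$$

The proof of Theorem 5.3 shows that (8) holds whenever it is needed.

**Lemma 5.1.** *The step in Algorithm 1 produces a state and decreases $\Psi$ by $\Omega(\min(\lambda_Q^2,W)/p)$.*

Two states *agree outside $Q$* if they differ only in the entries of $z$ on $\operatorname{int}Q$, in the $Y_P$ with $P\subseteq Q$, and in the rows and columns indexed by $\operatorname{int}Q$ of the other $Y_P$. All states visited during Center$(Q)$ agree outside $Q$.

**Lemma 5.2.** *If $\lambda_Q^2\le\zeta W$, then every state that agrees with $(z,Y)$ outside $Q$ has potential at least $\Psi(z,Y)-O(p\lambda_Q^2)$.*

So each step either converges linearly or gains about $W$ units of potential. Since the total decrease available along the homotopies is only about $N^{3/2}$, we obtain the following bound.

**Theorem 5.3.** *Fix $\delta>0$. Suppose (3) has precision $L$ and a given $\kappa$-layout on $n$ pixels. With $H=\lceil1/\delta\rceil$, Algorithm 2 finds a feasible $z$ and multipliers $\phi\ge0$ such that*

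$$f+\sum_e\phi_ea_e=0,\qquad\sum_e\phi_es_e(z)\le e^{-L}.$$

*In particular, $z$ is $e^{-L}$-optimal. The algorithm is deterministic and uses $\kappa^{O(1)}L^{O(1/\delta)}n^{\omega/2+1/4+\delta}$ operations.*

**Corollary 5.4.** *Suppose (3) has $n$ constraints and precision $L$, and its constraint–variable incidence graph is planar with bounded degree. Then it can be solved to accuracy $e^{-L}$ in $L^{O(1/\delta)}n^{\omega/2+1/4+\delta}$ operations.*

Combining the solver with the sparsification gives the main result.

**Theorem 5.5.** *Fix $\delta>0$. For any images $\mu_1,\dots,\mu_K$ and any $\varepsilon\in(0,1)$, Algorithm 3 returns a feasible solution of (1) with cost at most $\mathrm{OPT}+\varepsilon$. Each plan has $w_{\min}^{-O(1)}n$ nonzero entries, and the number of operations is*

$$
w_{\min}^{-O(1)}\;n^{\omega/2+1/4+\delta}\;\log^{O(1/\delta)}\!\frac{n}{\varepsilon w_{\min}} .
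$$

For equal weights, every free-support barycenter is supported on averages of $K$ pixels [5]. Applying the theorem on a $K$ times finer grid therefore solves the free-support problem within the same bound.

## 6 Conclusion

Unregularized barycenters of images can be computed to high accuracy in $n^{1.44}$ operations, up to factors depending on the weights and on $\log(1/\varepsilon)$. The geometry of the cost provides small separators, and the nested Newton method makes the number of global steps scale with the square root of the separator size. It remains open whether one can reach $n^{\omega/2}$, the cost of a single factorization. Appendix A discusses the limitations.

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

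[3] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021.

[4] J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[5] E. Anderes, S. Borgwardt and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.*, 2016.

[6] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.

[7] S. Bhatt and F. T. Leighton. A framework for solving VLSI graph layout problems. *J. Comput. Syst. Sci.*, 1984.

[8] E. Candès, L. Demanet and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 2009.

[9] L. Chizat. Doubly regularized entropic Wasserstein barycenters. *Found. Comput. Math.*, 2025.

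[10] S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye. Fast algorithms for separable linear programs. *SODA*, 2024. arXiv:2310.16351.

[11] D. Dvinskikh and D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. *AISTATS*, 2021.

[12] A. Erisman and W. Tinney. On computing certain elements of the inverse of a sparse matrix. *Commun. ACM*, 1975.

[13] P. Felzenszwalb and D. Huttenlocher. Distance transforms of sampled functions. *Theory of Computing*, 2012.

[14] T. Ilmanen. The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54, 1993.

[15] P. Lanzkron, D. Rose and J. Wilkes. An analysis of approximate nonlinear elimination. *SIAM J. Sci. Comput.*, 1996.

[16] Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.

[17] Y. T. Lee and A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. *FOCS*, 2015.

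[18] T. Lin, N. Ho, X. Chen, M. Cuturi and M. Jordan. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. *NeurIPS*, 2020.

[19] R. Lipton, D. Rose and R. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 1979.

[20] R. Lipton and R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.

[21] J. Pan, S. Dai, L. Yang, Y. Wang, J. Li and M. Yan. Newton method for fixed-support doubly entropic Wasserstein barycenter. arXiv:2607.29109.

[22] B. Schmitzer. A sparse multiscale algorithm for dense optimal transport. *J. Math. Imaging Vis.*, 2016.

[23] T. Vaškevičius and L. Chizat. Computational guarantees for doubly entropic Wasserstein barycenters. *NeurIPS*, 2023.

[24] A. Wärnsäter, A. Ringh and J. Karlsson. A geometric algorithm for free-support Wasserstein barycenters of discrete measures. arXiv:2612.28705.

[25] J. Zhen and D. den Hertog. Computing the maximum volume inscribed ellipsoid of a polytopic projection. *INFORMS J. Comput.*, 2018.

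## Appendix A. Limitations

The bounds count exact real operations. We do not analyze rounding errors and report no experiments. The improvement over $n^{3/2}$ needs $\omega<5/2$; with classical matrix multiplication the exponent is $7/4+\delta$. The power of $\log(1/\varepsilon)$ grows as $\delta$ decreases, whereas it is $1$ in [10]. We have not optimized the dependence on $w_{\min}$. Finally, the sparsification uses the grid and the quadratic cost, and we do not treat the entropic objectives of [21].

## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Proposition 3.1

Factor $Y_P=X_PX_P^\top$ for each square node. Let $r_e$ be the concatenation of $\rho_0$, $\sqrt{Y_e}$ and the vectors $X_P^\top a_e$ for $P\ni e$. Then $|r_e|=\rho_e$.

We factor the target at a square node $Q$ in a matching way. For a strict ancestor $P$, let $\hat X_P=R_QX_P$. For a square $P\subseteq Q$, let $X_P^\partial$ denote the rows of $X_P$ on $\partial P$, and set

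$$
M_P=S_P^{1/2}\Sigma_PS_P^{1/2}/W_P,\qquad \hat X_P=E_PS_P^{-1/2}M_P^{-1/2}S_P^{1/2}X_P^\partial .
$$

In both cases $\hat X_P\hat X_P^\top=\hat Y_P$. Define $\hat r_e$ from these factors, so that $|\hat r_e|=\hat\rho_e$.

**Lemma B.1.** *For any $Y$ and any positive numbers $c_e$, the quantity $\Gamma_Q$ is a sum of nonnegative terms, one for each node, and*

$$
\sum_{e\in Q}c_e(\hat\rho_e-\rho_e)^2\le\sum_{e\in Q}c_e|\hat r_e-r_e|^2\le2\Gamma_Q. \tag{9}
$$

*Proof.* The first inequality is the triangle inequality. We prove the second node by node.

A strict ancestor $P$ contributes $\|X_P\|_Q^2-\|\hat X_P\|_Q^2$ to $2\Gamma_Q$. By orthogonality, this equals $\|X_P-\hat X_P\|_Q^2$.

For a square $P\subseteq Q$, let $\tau_i$ be the eigenvalues of $M_P$, and put $J=\|X_P-E_PX_P^\partial\|_P^2$. Its contributions to the middle and right sides of (9) are, respectively,

$$
J+W_P\sum_i(\sqrt{\tau_i}-1)^2\qquad\text{and}\qquad J+W_P\sum_i(\tau_i-1-\log\tau_i).
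$$

The second dominates the first because $\log\sqrt\tau\le\sqrt\tau-1$. A leaf gives the same expressions with $J=0$ and $\tau=c_eY_e$. ∎

*Proof of Proposition 3.1.* The bound on $\sum m_e(u_e^2+\sigma_e^2)$ follows from (9).

Let $e$ belong to the child $C$. With $\tau=c_eY_e$, Lemma B.1 gives $\tau-1-\log\tau\le2\Gamma_C\le2\zeta$. Hence $m_e\ge\tau\ge\frac12$. If $C$ is a leaf, then $W=1$ and the remaining claim follows from the two just proved.

Let $C$ be a square, and use superscripts to distinguish the directions at $C$ and $Q$. If $X$ is harmonic in $C$, the Cauchy–Schwarz inequality gives

$$
|X^\top a_e|^2\le a_e^\top E_CS_C^{-1}E_C^\top a_e\,\|X\|_C^2\le\frac{(\hat\rho_e^{\,C})^2}{W}\|X\|_C^2. \tag{10}
$$

Since $C$ is centered and $c_e\ge1/(2\rho_e^2)$, we also have

$$
|\hat r_e^{\,C}-r_e|\le2\sqrt\zeta\,\rho_e,\qquad|a_e^\top d^C|\le2\sqrt\zeta\,\rho_e. \tag{11}
$$

In particular, $\hat\rho_e^{\,C}\le2\rho_e$.

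The vectors $d^Q$ and $d^C$ satisfy the same equations (5) on $\operatorname{int}C$, so their difference is harmonic in $C$. The two targets have identical factors for $P\subseteq C$. For $P\supseteq Q$, both factors are harmonic in $C$. Applying (10) to these differences, and bounding their energies by (9), yields

$$
|a_e^\top(d^Q-d^C)|+|\hat r_e^{\,Q}-\hat r_e^{\,C}|=O\big(\rho_e(\lambda_Q+\sqrt\zeta)/\sqrt W\big).
$$

Adding (11) completes the proof. ∎

### B.2 Proof of Proposition 3.2

We use the full quadtree below $Q$. Going upward, $S_P$ is obtained by adding the Schur complements of the four subsquares and eliminating the variables outside $\partial P$. For each subsquare $P'$, this also gives the matrix $F$ that maps values on $\partial P$ to the harmonic values on $\partial P'$.

Going downward, let $B_P$ be the block on $\partial P$ of the sum of all targets at nodes containing the square $P$. Then

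$$B_Q=\Lambda_Q+W_QS_Q^{-1},\qquad B_{P'}=FB_PF^\top+\mathbf 1_{\{P'\text{ is a node}\}}W_{P'}S_{P'}^{-1}.$$

The target value of $\Lambda_{P'}$ is $FB_PF^\top$, and at the pixels we read off $\hat\rho_e^2$.

A $D'$-square costs $O((\kappa D')^\omega)$ operations, including determinants. Summing over the quadtree gives the stated bound, since $\omega>2$. The stored data are linear in $(z,Y)$, so the step can be applied to them directly.

A variable in $\operatorname{int}Q$ occurs in no constraint outside $Q$. It also lies in no boundary of a node that contains $Q$ or is disjoint from it. This proves the second claim. ∎

### B.3 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Put $B=1+\lambda_Q^2/W$, so that $h=c_0/(pB)$. The step multiplies $\rho_e^2$ by $1+hu_e(2+u_e)$ and $s_e$ by $1-h\sigma_e\rho_e/s_e$.

Proposition 3.1 gives $|u_e|+|\sigma_e|=O(\sqrt B)$. By (8), both factors are therefore within $1/p$ of $1$ when $c_0$ is small. In particular, the new point is a state.

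For $|x|,|y|\le1/p$, Taylor's theorem gives

$$
(1+x)^{p/2}(1-y)^{2-p}\le1+\tfrac p2x+(p-2)y+O\big(p^2(x^2+y^2)\big).
$$

Apply this to the middle term of (4), and use concavity of $\log\det$ for the last term. The change in $\Psi$ is at most

$$
h\,\nabla_z\Psi^\top d-h\Gamma_Q+O\Big(ph^2B\sum_{e\in Q}m_e(u_e^2+\sigma_e^2)\Big)\le-h\lambda_Q^2+O(c_0h\lambda_Q^2)\le-\tfrac12h\lambda_Q^2 .
$$

Finally, $\lambda_Q^2/B\ge\frac12\min(\lambda_Q^2,W)$. ∎

*Proof of Lemma 5.2.* Let $(z^*,Y^*)$ be the other state. Put

$$x_e=\rho_e^*/\rho_e,\qquad y_e=s_e^*/s_e,\qquad \tilde\sigma_e=\frac{\sigma_es_e}{\theta\rho_e}.$$

By Proposition 3.1 and (8), we have $|u_e|,|\tilde\sigma_e|\le1/p$. All sums below run over $e\in Q$ and $P\subseteq Q$.

**Step 1: The determinants.** The families $Y^*$ and $Y$ have the same $\Lambda_Q$. For the current $c_e$, their targets therefore have the same $\hat\rho_e$ and $\hat\Sigma_P$. Applying (9) to $Y^*$ and expanding the square gives

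$$
\frac12\sum W_P\log\frac{\det\hat\Sigma_P}{\det\Sigma_P^*}\ge\sum c_e(\hat\rho_e^2-\hat\rho_e\rho_e^*).
$$

Subtract the definition of $\Gamma_Q$ and use $\rho_e^2+\hat\rho_e^2\ge2\rho_e\hat\rho_e$. We obtain

$$
\frac12\sum W_P\log\frac{\det\Sigma_P}{\det\Sigma_P^*}\ge-\Gamma_Q-\sum m_e(1+u_e)(x_e-1).
$$

**Step 2: The objective.** Equation (5) states that

$$
f+\sum\phi_ea_e=0\ \text{ on }\operatorname{int}Q,\qquad\text{where }\ \phi_e=\theta(1+\tilde\sigma_e)\,m_e/s_e>0. \tag{12}
$$

Hence $f^\top(z^*-z)=\theta\sum m_e(1+\tilde\sigma_e)(y_e-1)$.

**Step 3: A scalar inequality.** The two steps show that $\Psi(z^*,Y^*)-\Psi(z,Y)$ is at least

$$
-\Gamma_Q+\sum m_e\Big[\frac{x_e^py_e^{2-p}-1}{p}-(1+u_e)(x_e-1)+\theta(1+\tilde\sigma_e)(y_e-1)\Big].
$$

Let $T_e=(1+u_e)^p(1+\tilde\sigma_e)^{2-p}$. The arithmetic–geometric mean inequality with weights $1/p,\theta,1/p$ gives

$$
(1+u_e)x_e\le\frac1px_e^py_e^{2-p}+\theta(1+\tilde\sigma_e)y_e+\frac1pT_e .
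$$

Each bracket is therefore at least

$$-\frac{T_e-1-pu_e+(p-2)\tilde\sigma_e}{p}\ge-O\big(p(u_e^2+\tilde\sigma_e^2)\big).$$

Summing and applying Proposition 3.1 proves the lemma. ∎

Both proofs remain valid in Stage 1, where $d=0$ and $z^*=z$.

### B.4 Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Define

$$\nu=|\mathcal E|+\sum_{\text{square nodes }Q}W_Q|\partial Q|=O(H\kappa N^2).$$

In the analysis, we subtract from each objective its minimum over the polytope. Write $\Psi=\Psi^+-\frac12\sum_PW_P\log\det\Sigma_P$, where $\Psi^+$ is now a sum of nonnegative terms. Within a stage, each of these terms depends on $t$ through a factor $e^{kt}$, with $|k|\le\bar k=O(L^2)$. Our choice of $C_4$ ensures $I\ge\bar k\sqrt N$.

Steps 1 and 2 are proved together, by induction along the run.

**Step 1: Condition (8) holds.** Initially $\Psi=O(L\nu)$, since $\|S_P\|\le e^{O(L)}$ when $c\equiv1$. Algorithm 1 never increases $\Psi$. By Step 2, each change of $t$ or of stage adds $O(\nu)$. Thus $\Psi=O((L+I)\nu)\le e^{O(L)}$ throughout.

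Let $m=\max_em_e$. Since $\rho_e^p=m_es_e^{p-2}$ and $s_e\le e^{O(L)}$, we have $\log\rho_e\le(\log m)/p+O(L)$. The added constraints ensure that every diagonal entry of every $\Sigma_P$ is at most some $\rho_e^2$. Hadamard's inequality then gives

$$
\Psi\ge\frac{m-\nu\log m}{p}-O(L\nu).
$$

So $\Psi$ is bounded below, and $m$ and all $\rho_e$ are at most $e^{O(L)}$.

Whenever $m_e\ge\frac12$, it follows that $c_e=m_e/\rho_e^2$ lies between $e^{-O(L)}$ and $e^{O(L)}\rho_0^{-2}$. Since $\rho_e/s_e=c_e^{1/(p-2)}$, condition (8) holds once $C_3$ is large. Proposition 3.1 supplies $m_e\ge\frac12$ whenever a direction at a square is computed.

At a leaf, $\Psi$ is convex in $Y_e$ and is minimized when $c_eY_e=1$. The same bounds confine this minimizer to $[e^{-O(L)},e^{O(L)}]$, so the bisection costs $L^{O(1)}$ operations.

**Step 2: After each call at the root, $\sum_em_e=O(\nu)$ and $\Psi^+=O(\nu)$.** At the root, the target satisfies $\sum_ec_e(\hat\rho_e^2-\rho_0^2)=\nu$, and $|u_e|\le1/p$. Hence the constraints with $\hat\rho_e^2\ge2\rho_0^2$ contribute $O(\nu)$ to $\sum m_e$. By (8), every other constraint has $s_e=O(\rho_0)$. There are no such constraints in Stage 1, where $s_e\ge e^{-L}$.

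In particular, $f_0$ has entries at most $e^{O(L)}$, with a constant independent of $C_1,\dots,C_4$. In Stages 2 and 3, let $f_t$ be the current objective. By (12), every feasible $z'$ satisfies

$$
f_t^\top(z'-z)=\sum_e\phi_e\big(s_e(z')-s_e(z)\big). \tag{13}
$$

Taking $z'=z^0$ gives $\sum_e\phi_e\le e^{O(C_1L)}(1+\sum_em_e)$. Since $m_e=O(\phi_es_e)$, the constraints with $s_e=O(\rho_0)$ contribute at most $\frac12(1+\sum_em_e)$ when $C_2$ is large. Thus $\sum_em_e=O(\nu)$. By (13), the normalized objective is at most $\sum_e\phi_es_e=O(\nu)$ as well.

At the end of Stage 3, the multipliers $e^{-C_1L}\phi$ have the properties claimed in the theorem.

**Step 3: The total decrease of $\Psi$.** Fix a stage. Let $\mathsf s_i$ be the state after the call at $t=i/I$, and let $\Psi_i$ be the potential at that time. Let $D_i$ be the derivative of $\Psi$ in $t$, evaluated at that time and state.

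By Step 2, $|D_i|=O(\bar k\nu)$, and

$$\Psi_{i\pm1}(\mathsf s_i)=\Psi_i(\mathsf s_i)\pm D_i/I+O(\bar k^2\nu/I^2).$$

Lemma 5.2 gives $\Psi_i(\mathsf s_i)\le\Psi_i(\mathsf s_{i+1})+1$. The decrease during the next call is therefore

$$
\Psi_{i+1}(\mathsf s_i)-\Psi_{i+1}(\mathsf s_{i+1})\le1+\frac{D_i-D_{i+1}}I+O\Big(\frac{\bar k^2\nu}{I^2}\Big).
$$

The middle terms telescope.

It remains to consider the first call of each stage. Stage 1 starts with all decrements zero. Stage 2 starts with $\nabla_z\Psi=0$, so the root and its children are still centered, and Lemma 5.2 and Step 2 apply. At the switch to Stage 3, both objectives vary by at most $1$ over the polytope when $C_1$ is large. Each first call thus decreases $\Psi$ by $O(1)$. The total decrease over all steps is

$$
O(I+\bar k^2\nu/I)=(\kappa L)^{O(1)}N^{3/2}. \tag{14}
$$

**Step 4: The operation count.** Call a pass *long* if $\lambda_Q^2>\zeta W$, and *short* otherwise.

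Consider one call at a square. At a short pass, Lemma 5.2 bounds the decrease remaining in that call by $O(p\lambda_Q^2)=O(p\zeta W)$. If the pass takes a step, Lemma 5.1 shows that it gains $\Omega(\lambda_Q^2/p)$. This is an $\Omega(1/p^2)$ fraction of the remainder, and it is at least $\Omega(\zeta/p)$. So each call has $O(p^2\log(pN))=O(L^3)$ short passes.

Charge each short pass below the root, and each leaf call, to the nearest enclosing pass that is long or is at the root. The tree has at most $H+2$ levels. By Proposition 3.2, a pass at a $D$-square is charged at most

$$
\kappa^{O(1)}L^{O(H)}\sum_{D'\le D}(D/D')^2D'^{\,\omega}=\kappa^{O(1)}L^{O(H)}D^\omega ,
$$

where $D'$ runs over powers of two.

There are $O(IL^3)$ short passes at the root. Together they cost $\kappa^{O(1)}L^{O(H)}N^{\omega+1/2}$.

A long pass at a $D$-square has $W\ge2^{-b}D$, so it decreases $\Psi$ by $\Omega(2^{-b}D/p^3)$. Its cost per unit of decrease is at most $\kappa^{O(1)}L^{O(H)}2^bN^{\omega-1}$. By (14), all long passes together cost $\kappa^{O(1)}L^{O(H)}2^bN^{\omega+1/2}$. Since $2^b\le2N^{\delta}$, the theorem follows. ∎

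*Proof of Corollary 5.4.* We construct an $O(1)$-layout on $O(n)$ pixels, following [7]. A planar graph on $m$ vertices has a balanced separator of size $O(\sqrt m)$, computable in linear time [20]. Applied recursively, this orders any $m$ constraints so that each cut of the order splits $O(\sqrt m)$ variables.

Mark the constraints that share a variable with a constraint outside the set, and suppose there are $q$ of them. Some cyclic interval of $\lfloor m/2\rfloor$ constraints contains $q/2+O(1)$ marks. Split the set into this interval and its complement. After updating the marks, each part has at most $q/2+O(\sqrt m)$ of them.

By induction, every part of size $m$ has $O(\sqrt m)$ marks, and hence $O(\sqrt m)$ boundary variables. Two rounds of halving correspond to one level of the quadtree. The construction takes $\tilde O(n)$ time, and Theorem 5.3 applies. ∎

### B.5 Proof of Proposition 4.1

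Start from any optimal solution. Replace $\beta_k(y)$ by $\min_{x\in G}(|x-y|^2-\alpha_k(x))$. Then replace $\alpha_k(x)$, for $x\in\mathbb Z^2$, by $\min_{y\in\mathbb Z^2}(|x-y|^2-\beta_k(y))$.

Folding $\mathbb Z^2$ onto $G$ does not increase distances, so for $x\in G$ the last minimum is attained in $G$. The solution is thus still optimal. Each $\alpha_k$ is reflection invariant and satisfies $\partial_i^2\alpha_k\le2$, and all potentials have oscillation at most $2N^2$.

By optimality, $\sum_kw_k\alpha_k$ vanishes at some $x_0$. Shift constants between $\alpha_k$ and $\beta_k$ so that every $\alpha_k(x_0)=0$. Then $|\alpha_k|,|\beta_k|\le2N^2$.

We now use a discrete form of Ilmanen's insertion argument [14]. For $k=1,\dots,K$ in turn, replace $\alpha_k$ by its largest minorant $\bar\alpha$ that satisfies $\partial_i^2\bar\alpha\ge-2/w_k$ for $i=1,2$. This minorant exists because the condition is preserved by suprema. It is reflection invariant and is at least $\min\alpha_k$. It also has the following two properties.

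- The function $-\sum_{j\ne k}w_j\alpha_j/w_k$ is an admissible minorant. So the coupling constraints are preserved.
- The function $\frac12(\bar\alpha(\cdot+\mathbf e_i)+\bar\alpha(\cdot-\mathbf e_i))-1$ is an admissible minorant. So $\partial_i^2\bar\alpha\le2$, as required in later turns.

Lowering $\alpha_k$ preserves the pair constraints and the objective. ∎

### B.6 Proof of Theorem 4.2

Fix $k$, and let $\lesssim$ hide factors polynomial in $1/w_{\min}$. Extend $s$ to $\mathbb Z^2\times G$ using the reflected $\alpha$, and put $\bar s(x,y)=s(x,y)-s(x(y),y)$. Folding shows that $0\le\bar s\le s$. Both $s$ and $\bar s$ satisfy

$$
s(x,y)+s(x',y')-s(x,y')-s(x',y)=-2\langle x-x',y-y'\rangle, \tag{15}
$$

$$
s(x+j,y)\le4s(x,y)+10|j|^2/w_{\min}\qquad(j\in\mathbb Z^2). \tag{16}
$$

To prove (16), first let $j$ be parallel to an axis. Summing (6) gives $s(x+j,y)+s(x-j,y)\le2s(x,y)+5|j|^2/w_{\min}$. Drop the second term, and apply the result once in each coordinate.

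**Step 1: Groups have uniformly small slack.** Let $y\in\mathcal Y_g$, and let $(U,y')$ be an active pair of $g$. Then $|x_U-x(y)|\le(1+\sqrt2)R$ and $|y-y'|\le\sqrt2\,\ell^2/R$. (If $\ell'=1$, then $y=y'$.) Also $s(x(y),y)\le A\ell^2$, because $y$ belongs to an active pair.

Identity (15) with $x'=x(y)$ gives $s(x_U,y)\le(2A+7)\ell^2$, and the same bound for $s(x(y'),y)$. By (16),

$$
s(x,y)\le9A\ell^2\quad\text{for all }y\in\mathcal Y_g\text{ and }x\in\textstyle\bigcup\mathcal U_g\cup x(\mathcal Y_g). \tag{17}
$$

**Step 2: Claims 1 and 2.** Given $\chi'\in\mathcal P$, set

$$\gamma_U=1+\max_{x\in U}(\alpha'(x)-\alpha(x)),\qquad \xi_g=1+\max_{U\in\mathcal U_g}\gamma_U.$$

Feasibility of $\chi'$ means that $(\alpha'-\alpha)(x)+(\beta'-\beta)(y)\le s(x,y)$. With (17), this proves Claim 1.

Conversely, a discarded pair $(x,y)$ has $2\ell^2<s(x,y)\le8\ell^2$ for one of our scales $\ell$. By (16), the $\ell$-square containing $x$ forms an active pair with $y$. Chaining the inequalities (7) gives

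$$(\alpha'-\alpha)(x)+(\beta'-\beta)(y)\le10A\ell^2\le5A\,s(x,y).$$

The damped point therefore satisfies the discarded constraints. It satisfies the retained ones by convexity. This proves Claim 2.

**Step 3: Monotonicity.** Define $T_\ell(y)=\operatorname{conv}\{x\in\mathbb Z^2:\bar s(x,y)\le9A\ell^2\}$. For $q\in T_\ell(y)$, $q'\in T_\ell(y')$ and $j\in\mathbb Z^2$,

$$
-\langle q+j-q',\,y-y'\rangle\lesssim\ell^2+|j|^2. \tag{18}
$$

For the generating lattice points this follows from (15) and (16). It extends to the convex hulls by linearity.

Choose $j$ parallel to an axis, opposite to the largest coordinate of $y-y'$, and of length $\lceil2|q-q'|+\ell\rceil$. Then (18) gives

$$
|y-y'|\lesssim\ell+|q-q'|. \tag{19}
$$

**Step 4: Counting groups.** Let $Z_g$ be the convex hull of the points $x$ in (17). Then $Z_g\subseteq T_\ell(y)$ for every $y\in\mathcal Y_g$. Its diameter is $O(R)$, and it is at least $R/2$ if $R>\ell$.

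*Claim.* Fix $\ell$ and $R$, and let $V\subset\mathbb R^2$ be a square of side $a$, with $1\le a\le\ell$. Consider a family of groups with these parameters whose hulls meet $V$. Suppose they have representatives $y_g\in\mathcal Y_g$ forming a set of diameter $\lesssim a$. Then the family has size $\lesssim a$.

There are $O(1)$ possibilities for the $R$-square in the label, so it suffices to count the $\ell'$-squares. If $R=\ell$, then $\ell'=\ell\ge a$, and there are $\lesssim1$ of them.

Otherwise, choose $q_g\in Z_g\cap V$ and $q_g'\in Z_g$ with $|q_g'-q_g|\ge R/4$. For any other group $\tilde g$ in the family, apply (18) to $q_g'$ and $q_{\tilde g}$ with $j=0$. This gives

$$
\langle q_g'-q_g,\;y_{\tilde g}-y_g\rangle\lesssim\ell^2+a^2\lesssim\ell^2 .
$$

So $y_g$ lies within distance $\lesssim\ell^2/R\le\ell'$ of the boundary of the convex hull of all the representatives. That boundary has length $\lesssim a$, and its neighborhood meets $\lesssim1+a/\ell'$ of the $\ell'$-squares. This proves the claim.

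For $a=\ell$, the diameter hypothesis always holds, by (19). In particular, each $\ell$-square belongs to $\mathcal U_g$ for $\lesssim\ell\log n$ groups.

**Step 5: The layout.** Place the constraints as follows.

- Constraints indexed by a pixel $x$, including the retained pair constraints, go to $x$.
- The remaining constraints containing $\beta'(y)$ go to $x(y)$.
- The constraints $\gamma_U\le\xi_g$ are spread evenly along the bottom side of $U$.
- The bounds on $\gamma_U$ or $\xi_g$ go with any other constraint containing that variable.

By (19) with $\ell=1$, each pixel lies in $T_1(y)$ for $\lesssim1$ points $y$. Together with Step 4, this shows that each pixel receives $\lesssim\log^2n$ constraints.

Now let $Q$ be a $D$-square. We count its boundary variables by type.

- There are $O(D)$ variables $\alpha'(x)$.
- There are $O(\log n)$ variables $\gamma_U$, since $U$ must strictly contain $Q$.
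- All constraints containing $\beta'(y)$ lie in $T_1(y)$. If this variable is in $\partial Q$, then $T_1(y)$ meets the perimeter of $Q$. By (19), there are $\lesssim D$ such $y$.
- All constraints containing $\xi_g$ lie in $Z_g$. For $\ell\le D$, cover the perimeter of $Q$ by $O(D/\ell)$ squares of side $\ell$. The claim gives $\lesssim D$ boundary variables for each pair $(\ell,R)$.
- For $\ell>D$, we count every $\xi_g$ occurring in $Q$. The constraints $\gamma_U\le\xi_g$ contribute $\lesssim D\log n$ per scale. Any other such group has a representative with $x(y_g)\in Q$. These representatives have diameter $\lesssim D$, by (19) at scale $1$. The claim with $a=D$ again gives $\lesssim D$ for each pair $(\ell,R)$.

Summing over $\ell$, $R$ and the $K\le1/w_{\min}$ measures gives the stated $\kappa$.

**Step 6: The construction.** All minimizers $x(y)$ can be found in $O(n)$ operations by a distance transform [13].

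For a square $U$, the conditions $s(x_U\pm\ell\mathbf e_i,y)\ge0$ and $s(x_U,y)\le A\ell^2$ confine $2\ell\,(x_U-y)_i$ to the interval

$$
\big[\alpha(x_U+\ell\mathbf e_i)-\alpha(x_U)-(A+1)\ell^2,\ \ \alpha(x_U)-\alpha(x_U-\ell\mathbf e_i)+(A+1)\ell^2\big].
$$

By (6), this interval has length $\lesssim\ell^2$. So $\lesssim\ell^2$ candidates $y$ need to be tested for each square, or $\lesssim n$ per scale. The retained pairs are found in the same way with $\ell=1$. Sorting the labels produces the groups. ∎

### B.7 Proof of Theorem 5.5

By Proposition 4.1, the maximum of the dual objective over $\mathcal P$ is $\mathrm{OPT}$. By Theorem 4.2, every iterate $\chi$ lies in $\mathcal P$, and every $\chi'$ has value at least $\mathrm{OPT}-\varepsilon'$. The optimality gap $\Delta$ of $\chi$ therefore satisfies

$$
\Delta_{\rm new}-\varepsilon'\le\Big(1-\frac1{5A}\Big)(\Delta-\varepsilon').
$$

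Initially $\Delta=O(N^2)$, so $\Delta\le2\varepsilon'$ at the start of the last round. The damped point of that round is feasible. Hence the last $\chi'$ has value at most $\mathrm{OPT}+10A\varepsilon'$.

Let $\phi$ be the multipliers of the last solve. Let $z^*$ be the extension, given by Theorem 4.2, of the optimum $(\alpha^*,\beta^*)$ from Proposition 4.1. Identity (13) gives

$$
\sum_e\phi_es_e(z^*)=O(A\varepsilon'). \tag{20}
$$

Every constraint in (6) and (7) has slack at least $1$ at $z^*$. The multipliers of these constraints thus sum to $O(A\varepsilon')$.

Write $w_kX_k(x,y)$ and $v(x)$ for the multipliers of the retained pair constraints and the coupling constraints. The equations $f+\sum_e\phi_ea_e=0$ at the variables $\alpha_k'$ and $\beta_k'$ yield

$$
\sum_kw_k\big(\|X_k\mathbf 1-v\|_1+\|X_k^\top\mathbf 1-\mu_k\|_1\big)=O(A\varepsilon').
$$

Substitute $|x-y|^2=s_k^*(x,y)+\alpha_k^*(x)+\beta_k^*(y)$ into the cost and use (20). The cost of the plans is at most $\mathrm{OPT}+O(AN^2\varepsilon')$.

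Normalize $v$ and round as in [4]: scale down the rows and then the columns of $X_k$ that exceed their targets. Match the remaining mass by the northwest-corner rule. This adds at most $2n$ entries per plan and $O(AN^2\varepsilon')\le\varepsilon/2$ to the cost. The result is feasible, has cost at most $\mathrm{OPT}+\varepsilon$, and has the stated sparsity.

Each relaxation has precision $L=O(\log(n/(\varepsilon w_{\min})))$, with the extension of $\chi^0$ as interior point. There are $O(AL)$ rounds, and Theorems 4.2 and 5.3 bound the cost of each. ∎
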